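\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{model}{Model}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{When can rationality destabilize an oligopoly?\\ A characterization through potential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable Nash equilibrium can become unstable when an adaptive firm acquires perfect foresight. We characterize the smooth games in which this paradox is impossible at a regular equilibrium, whatever the costs (convex or not) and the adjustment speeds. For single-product firms on any strongly connected network, they are exactly the games whose second-order expansion at the equilibrium has a weighted potential. They are also exactly the games in which stability can be lost only through the eigenvalue $-1$. For multiproduct firms whose cross-derivative matrices all have rank at least two, the paradox is impossible at all regular equilibria if and only if the nonlinear game itself has a weighted potential. For three or more single-product firms that all interact, we prove two further classifications. If firms are only naive or rational, the paradox-free games are the locally potential and the locally supermodular ones. If costs are sufficiently convex and the interactions are in general position, they are the locally potential and the locally submodular ones. These results explain the counterintuitive stability ranking found by Li and Jiang and determine the role played by gradient adjustment.

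Key Words: rationality level; heterogeneous oligopoly; potential game; supermodular game; local stability
\end{abstract}

\section{Introduction}

An oligopolist has to choose its output before it knows what its rivals will do. If every firm forecasts correctly, the market is at a Nash equilibrium at once. If every firm expects the last period to repeat itself, the equilibrium may be unstable, as Theocharis \cite{Th} showed for Cournot's linear model. Real markets lie between these extremes, and it is natural to expect that they become more stable as more firms become rational.

Many authors have examined this expectation. Haltiwanger and Waldman \cite{HW} studied populations of sophisticated and naive agents, and Hommes et al.\ \cite{HOT} let rational play compete with adaptive rules in a Cournot market. Under isoelastic demand, Cavalli and Naimzada \cite{CN} found that a more rational duopolist does not always improve stability. Cavalli et al.\ \cite{CNP} showed that a larger fraction of rational firms can destabilize an oligopoly when these firms have sufficiently higher marginal costs.

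Li and Jiang \cite{LJ} held demand and costs fixed and matched a gradient firm with a rational rival (Model GR), a rival using the local monopolistic approximation, or LMA (Model GL), and a naive best responder (Model GB). For isoelastic demand and quadratic costs, they proved by symbolic computation that GR has the smallest stability region and GB the largest, and that stability is lost only by period doubling. They conjectured that gradient adjustment causes this ranking, and left the explanation open.

These counterexamples concern particular demand and cost functions. We ask which games have the property that making a firm rational never destabilizes a regular equilibrium, for any costs and speeds. The answer depends on the matrix $W$ of cross derivatives of the revenues.

\begin{enumerate}
\item For single-product firms on any network, the property holds if and only if $W$ is symmetrizable on each strongly connected component. This is the local form of having a weighted potential. The same condition characterizes the games that lose stability only through the eigenvalue $-1$ (Theorem \ref{thm:main}).
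\item For multiproduct firms whose cross-derivative matrices have rank at least two, the property holds at all points if and only if the nonlinear game has a weighted potential. Otherwise it fails even for arbitrarily convex quadratic costs (Theorem \ref{thm:multi}).
\item Suppose that at least three single-product firms all interact. If only naive and rational firms are admitted, exactly the supermodular matrices join the symmetrizable ones (Theorem \ref{thm:naive}). If only sufficiently convex costs are admitted and $W$ is in general position, exactly the submodular matrices join them (Theorem \ref{thm:steep}).
\end{enumerate}

Thus gradient adjustment is in general neither necessary nor sufficient for the paradox. For three or more firms that all interact, naive and rational firms alone can produce it unless $W$ is symmetrizable or supermodular.

That the listed classes are safe follows largely from classical tools, namely Cauchy interlacing and Perron--Frobenius theory \cite{HJ,BP}. Related comparisons appear in the Stein--Rosenberg theorem \cite{SR} and in the study of eigenvalue monotonicity \cite{ES,Ho}. Our main contribution is the converse: no other game is safe. Potential games are due to Monderer and Shapley \cite{MS}. The cycle criterion for symmetrizability goes back to Kolmogorov (see \cite{PY}), and Ewerhart \cite{Ew} derived similar conditions as necessary for ordinal potentials. To our knowledge, none of these classes has been characterized by the effect of rationality on stability.

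Section 2 sets up the models. Section 3 proves the characterizations of potential games. Section 4 treats restricted rules, restricted costs and given costs. Section 5 gives numerical examples, and Section 6 concludes.

\section{Models}

There are $n\ge2$ firms. Firm $i$ chooses $x_i>0$ and earns $\Pi_i(x)=u_i(x)-C_i(x_i)$, where the revenue $u_i$ and the cost $C_i$ are of class $C^2$. Let the first-order conditions hold at $x^*$, and put
$$w_{ij}=\partial_i\partial_ju_i(x^*)\quad(i\ne j),\qquad w_{ii}=0,\qquad d_i=-\partial_i^2\Pi_i(x^*).$$
Write $W=(w_{ij})$, $D=\diag(d_i)$ and $A=D-W$. The equilibrium is \emph{regular} if all principal minors of $A$ are positive, which is the condition of Gale and Nikaido \cite{GN}. Then $x^*$ is an isolated strict local Nash equilibrium. All our dynamics are local, and a best reply means the branch through $x^*$.

The matrix $W$ does not depend on the costs. In contrast, any curvature $d_i>0$ is produced by the quadratic cost with $C_i'(x_i^*)=\partial_iu_i(x^*)$ and $C_i''=d_i+\partial_i^2u_i(x^*)$. This cost is strictly convex when $d_i$ is large. Varying the costs therefore means varying $d$ with $W$ fixed.

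A \emph{gradient} firm with speed $\delta_i>0$ follows
$$x_i(t+1)=x_i(t)+\delta_ix_i(t)\,\partial_i\Pi_i(x(t)).$$
A \emph{naive} firm, called boundedly rational in \cite{LJ}, plays the best reply to $x_{-i}(t)$. A \emph{rational} firm plays the best reply to $x_{-i}(t+1)$. With $y=x-x^*$, all three rules have a linearization of the following form.

\begin{model}
Each firm has an \emph{inertia} $\tau_i\ge0$, and
\begin{equation}\label{eq:model}
\tau_id_i\,\bigl(y_i(t+1)-y_i(t)\bigr)=-(Ay(t))_i .
\end{equation}
\end{model}

Here $\tau_i=0$ for a rational firm and $\tau_i=1$ for a naive one. For a gradient firm, $\tau_i=1/(\delta_ix_i^*d_i)$ can be any positive number. The LMA rule \cite{BNS} for an inverse demand $p$ is also included, with $\tau_i=(C_i''-2p')/d_i$.

We call $(d,\tau)$ a \emph{configuration}. Let $R$ be the set of rational firms and $K$ its complement. By regularity, the outputs of $R$ are locally determined by those of $K$. The Jacobian matrix of the resulting map is
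$$J=I-T^{-1}\widetilde A,\qquad T=\diag(\tau_id_i)_{i\in K},\qquad \widetilde A=A_K-A_{KR}A_R^{-1}A_{RK},$$
where a single subscript denotes a principal submatrix. Up to a positive factor, its characteristic polynomial is
\begin{equation}\label{eq:cp}
CP(\lambda)=\det(E(\lambda)-W),\qquad E=\diag(e_i),\quad e_i(\lambda)=d_i\bigl(1+\tau_i(\lambda-1)\bigr).
\end{equation}
A configuration is \emph{stable} if all roots lie in the open unit disk, and \emph{unstable} if some root lies outside the closed disk. A set $U$ of firms can be considered on its own, with matrix $W_U$ and polynomial $CP_U$.

A \emph{paradox} is a regular stable configuration that becomes unstable when one inertia $\tau_k>0$ is replaced by $0$. A \emph{complex crossing} is a continuous path of inertias, with a regular $d$ and the set $R$ fixed, which leads from a stable to an unstable configuration and on which $-1$ is never a root. Since $CP(1)=\det A>0$, a nonreal pair then crosses the unit circle. This is the eigenvalue condition for a Neimark--Sacker bifurcation.

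The matrix $W$ is \emph{symmetrizable} if $\omega_iw_{ij}=\omega_jw_{ji}$ for some positive weights $\omega_i$. Equivalently, the second-order expansion of the game at $x^*$ is a weighted potential game \cite{MS}. It is \emph{supermodular} if $\sigma_i\sigma_jw_{ij}\ge0$ for some signs $\sigma_i=\pm1$, and \emph{submodular} if $-W$ is supermodular. The \emph{components} of $W$ are the strongly connected components of the digraph with arcs $i\to j$ for $w_{ij}\neq0$.

A \emph{rescaling} replaces $(D,W)$ by $(LDL',LWL')$, where $L,L'$ are diagonal and $L_{ii}L'_{ii}>0$. It preserves the three classes, regularity, and the roots of $CP$.

\section{Analysis of Local Stability and Bifurcations}

\subsection{Symmetrizable interactions}\label{sec:sym}

Suppose that $W$ is symmetrizable on each component. The matrix $E-W$ is block triangular after a permutation, so we may treat each component separately and rescale it to be symmetric. A regular $A$ is then positive definite. Since $\widetilde A^{-1}=(A^{-1})_K$, the eigenvalues of $J$ are the numbers $1-1/\nu$, where $\nu$ runs over the eigenvalues of the positive definite matrix
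$$T^{1/2}(A^{-1})_K\,T^{1/2}.$$
Making a firm rational deletes its row and column from this matrix. By Cauchy interlacing, the new eigenvalues lie between the smallest and the largest old ones. Hence all eigenvalues of $J$ are real, and its spectral radius cannot increase.

\subsection{Two perturbation lemmas}

For the converse, we construct a paradox among some of the firms and then add the others.

\begin{lemma}\label{lem:add}
Add a naive or rational firm $j$ to a regular configuration on $U$. For all large $d_j$, the new configuration is regular, and it is stable (unstable) if the old one is. Hence paradoxes and complex crossings on $U$ extend to all firms, with the additional firms naive and their curvatures as large as desired.
\end{lemma}

\begin{proof}
Each new principal minor is $d_j$ times a positive number, plus a constant. Moreover, $CP_{U\cup\{j\}}/d_j$ tends to $\lambda\,CP_U$ if $j$ is naive and to $CP_U$ if $j$ is rational. The degree does not drop in the limit, so the roots converge. The convergence of the polynomials is uniform along a compact path of inertias.
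\end{proof}

Now take a regular stable configuration on a possibly empty set $U$. For $i,j\notin U$, define
$$h_{ij}(\lambda)=w_{ij}+W_{iU}\bigl(E_U(\lambda)-W_U\bigr)^{-1}W_{Uj},\qquad h_{ij}=h_{ij}(-1).$$
The number $h_{ij}$ is the effect on the marginal profit of firm $i$ of a period-two oscillation of firm $j$, including the part transmitted by $U$.

\begin{lemma}\label{lem:probe}
Suppose that $h_{gk}h_{kg}<0$ for two firms $g,k\notin U$. Then the configuration on $U$ extends to a paradox on $U\cup\{g,k\}$ in which $g$ is a gradient firm and $k$ changes from naive to rational. It also extends to a complex crossing. In both cases $d_g$ and $d_k$ can be arbitrarily large.
\end{lemma}

\begin{proof}
Near $\lambda=-1$, the Schur complement formula gives
$$CP(\lambda)=CP_U(\lambda)\Bigl[\bigl(e_g(\lambda)-h_{gg}(\lambda)\bigr)\bigl(e_k(\lambda)-h_{kk}(\lambda)\bigr)-h_{gk}(\lambda)h_{kg}(\lambda)\Bigr].$$
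If a firm $i\in\{g,k\}$ has the parameters
\begin{equation}\label{eq:tune}
d_i=1/\varepsilon,\qquad 1/\tau_i=2+\varepsilon(2h_{ii}+r),
\end{equation}
then, as $\varepsilon\downarrow0$, we have locally uniformly
$$\varepsilon e_i(\lambda)\to\frac{1+\lambda}2,\qquad e_i(-1+\varepsilon\mu)-h_{ii}(-1+\varepsilon\mu)\to\frac{\mu+r}2 .$$

By Lemma \ref{lem:add}, fix $d_k>|h_{kk}|$ so large that $U\cup\{k\}$ is regular and stable both for naive and for rational $k$. Give $g$ the parameters \eqref{eq:tune} with $r=0$. The configuration is regular for small $\varepsilon$, and
\begin{equation}\label{eq:limits}
\begin{split}
\varepsilon\,CP(\lambda)&\to\tfrac12(1+\lambda)\,CP_{U\cup\{k\}}(\lambda),\\
CP(-1+\varepsilon\mu)&\to CP_U(-1)\Bigl[\tfrac12\mu\bigl(e_k(-1)-h_{kk}\bigr)-h_{gk}h_{kg}\Bigr].
\end{split}
\end{equation}
By the first limit, one root tends to $-1$ and all others stay inside the unit disk. By the second, this root is $-1+\varepsilon\mu_0+o(\varepsilon)$, where
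$$\mu_0=\frac{2h_{gk}h_{kg}}{e_k(-1)-h_{kk}} .$$
For naive $k$ we have $e_k(-1)=-d_k$, so $\mu_0>0$ and the configuration is stable. For rational $k$ we have $e_k(-1)=d_k$, so $\mu_0<0$ and it is unstable.

For the second claim, give both firms the parameters \eqref{eq:tune}, with $r\in[-1,1]$. Now two roots tend to $-1$, the others stay inside the disk, and
$$CP(-1+\varepsilon\mu)\to CP_U(-1)\Bigl[\tfrac14(\mu+r)^2-h_{gk}h_{kg}\Bigr].$$
This limit never vanishes at $\mu=0$, and its two zeros have real part $-r$. For small $\varepsilon$, the path therefore avoids the root $-1$, is stable at $r=-1$, and is unstable at $r=1$.
\end{proof}

\subsection{All other interactions}

For a cyclic sequence of distinct firms $i_1,\dots,i_m$ with $m\ge3$, let
$$P=w_{i_1i_2}w_{i_2i_3}\cdots w_{i_mi_1},\qquad Q=w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_m}.$$
Call this cycle \emph{skew} if $P\ne Q$.

Suppose that there is no skew cycle and no pair with $w_{ij}w_{ji}<0$. Every arc within a component lies on a directed cycle, so its reverse exists and has the same sign. Define $\omega_j$ as the product of the ratios $w_{ab}/w_{ba}$ over the arcs $a\to b$ of a path from a fixed firm of the component to $j$. The equalities $P=Q$ make this independent of the path, so each component is symmetrizable.

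Now let some component fail to be symmetrizable. If $w_{gk}w_{kg}<0$ for some pair, Lemma \ref{lem:probe} applies with $U=\emptyset$. Otherwise choose a shortest skew cycle, and label it $1,\dots,m$ so that $P\ne0$.

This cycle has no chord. Indeed, suppose that $w_{ij}\ne0$ for two of its firms that are not neighbors. The arc $i\to j$ and the forward path from $j$ to $i$ form a shorter cycle with nonzero product. It is not skew, so $w_{ji}\ne0$. The cycle formed by $j\to i$ and the forward path from $i$ to $j$ is not skew either. Multiplying the two equalities gives $Pw_{ij}w_{ji}=Qw_{ij}w_{ji}$, a contradiction.

Take $g=1$, $k=3$ and $U=\{2\}\cup V$, where $V=\{4,\dots,m\}$. Let the firms in $V$ be naive, with curvatures so large that $V$ is regular and stable. Put $\theta=1/e_2(-1)$ and $\theta'=1/CP_V(-1)$. Firm $2$ does not interact with $V$, and $W_V$ is tridiagonal. Cramer's rule gives
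\begin{align*}
h_{13}&=\theta\,w_{12}w_{23}+\theta'\,w_{1m}w_{m,m-1}\cdots w_{43},\\
h_{31}&=\theta\,w_{32}w_{21}+\theta'\,w_{34}w_{45}\cdots w_{m1}.
\end{align*}
For $m=3$, we have $\theta'=1$ and the last products are $w_{13}$ and $w_{31}$.

These two linear forms in $(\theta,\theta')$ have determinant $P-Q\ne0$. Their product is therefore negative on a nonempty open cone that is symmetric about the origin. For our fixed $\theta'\ne0$, it is negative at some $\theta\ne0$. Set $d_2=1/|\theta|$, and let firm $2$ be naive if $\theta<0$ and rational if $\theta>0$. Then $U$ is regular and stable, and Lemmas \ref{lem:probe} and \ref{lem:add} apply. Together with Section \ref{sec:sym}, this proves the following.

\begin{theorem}\label{thm:main}
For any interaction matrix $W$, the following are equivalent:
\begin{enumerate}
\item $W$ is symmetrizable on each of its components;
\item no choice of costs and inertias gives a paradox;
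\item no choice of costs and inertias gives a complex crossing.
\end{enumerate}
If they hold, making a firm rational never increases the spectral radius at a regular equilibrium. If they fail, there is a paradox in which a naive firm becomes rational, and in which initially one firm is a gradient firm, at most one is rational, and all others are naive.
\end{theorem}

\subsection{Multiproduct firms}

The weights in Theorem \ref{thm:main} may vary with $x^*$. We now show that with several products per firm they must be constant.

Let $x_i$ range over an open convex subset $X_i$ of the positive orthant of $\mathbb R^{m_i}$, and let the revenues be of class $C^3$ on $X=\prod X_i$. For $i\ne j$, let $W_{ij}(x)$ be the $m_i\times m_j$ matrix of mixed derivatives of $u_i$ in $x_i$ and $x_j$. Assume that each $W_{ij}(x)$ has rank at least two.

The curvature of firm $i$ is now a symmetric matrix $D_i$, and regularity again means that $A=D-W$ has positive principal minors. In \eqref{eq:model}, the factor $\tau_id_i$ becomes a matrix $T_i$. It equals $0$ for a rational firm, $D_i$ for a naive firm, and $(\delta_i\diag x_i^*)^{-1}$ for a firm that applies the gradient rule to each product. A \emph{weighted potential} is a function $\Phi$ on $X$ with $\nabla_{x_i}\Phi=\omega_i\nabla_{x_i}u_i$ for constants $\omega_i>0$.

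If a weighted potential exists, multiply the $i$-th block row by $\omega_i$. Then $A$ becomes symmetric and each nonzero $T_i$ remains positive definite, so Section \ref{sec:sym} excludes a paradox.

Conversely, assume that at each $x^*\in X$ there is no paradox once all $D_i$ exceed some multiple of the identity. We derive a weighted potential in four steps.

\emph{Step 1: reduction to one product.} Fix $x^*$. After a congruence by $\diag(x^*)^{1/2}$, a gradient firm has $T_i=I/\delta_i$. Choose unit vectors $v_i$ and put $w_{ij}=v_i^\top W_{ij}v_j$. Suppose that Lemma \ref{lem:probe} applies to this scalar matrix, with the firms of $U$ naive or rational and of large curvature. Take the parameters from the first part of its proof, and set
$$D_i=d_iv_iv_i^\top+\frac{I-v_iv_i^\top}{2\varepsilon}\quad(i\in U\cup\{g,k\}),\qquad \delta_g=\frac1{\tau_gd_g}.$$
In an orthonormal basis beginning with $v_i$, the matrix $D_i+(\lambda-1)T_i$ is diagonal with first entry $e_i(\lambda)$. Every other diagonal entry, multiplied by $2\varepsilon$, tends to $1$ for a rational firm and to $\lambda$ otherwise.

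Hence, after multiplication by a power of $2\varepsilon$, the first limit in \eqref{eq:limits} holds up to a power of $\lambda$ and the second holds up to sign. Large curvatures make $A+A^\top$ positive definite, so $A$ is regular. We obtain a paradox, to which the remaining firms are added as in Lemma \ref{lem:add}. By our assumption, this cannot be possible with arbitrarily large curvatures on $U$.

\emph{Step 2: pairs.} Let $F=W_{ij}$ and $G=W_{ji}^\top$. If $Fz$ and $Gz$ were linearly independent, some $v$ would satisfy $(v^\top Fz)(v^\top Gz)<0$. This is excluded by Step 1 with $U=\emptyset$. So $Gz=c(z)Fz$ whenever $Fz\ne0$. If $Fz$ and $Fz'$ are independent, evaluation at $z+z'$ gives $c(z)=c(z')$. Since $F$ has rank at least two, $c$ is constant. It is nonzero because $G\neq0$, and it is not negative by Step 1. Thus
$$W_{ji}^\top=c_{ij}W_{ij},\qquad c_{ij}=1/c_{ji}>0 .$$

\emph{Step 3: triples.} Suppose that $c_{12}c_{23}c_{31}\ne1$. Choose $v_3$ with $W_{23}v_3\neq0$ and $b=W_{31}^\top v_3\ne0$. By the rank assumption, choose $v_2$ such that $w_{23}\ne0$ and $W_{12}v_2$ is independent of $b$. Choose $v_1$ orthogonal to $W_{12}v_2$ but not to $b$. Then $w_{12}=0$ and $w_{23}w_{31}\ne0$. A small change of $v_1$ makes $w_{12}$ nonzero and as small as we wish. With $U=\{3\}$ and $\theta=1/e_3(-1)$,
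$$h_{12}h_{21}=(w_{12}+\theta\,c_{23}c_{31}w_{23}w_{31})(c_{12}w_{12}+\theta\,w_{23}w_{31}).$$
The two zeros in $\theta$ are distinct, have the same sign, and tend to $0$ with $w_{12}$. The product is negative between them. Such a $\theta$ is realized by a naive or rational firm with $d_3=1/|\theta|$ arbitrarily large, contrary to Step 1. Hence $c_{ij}c_{jk}c_{ki}=1$ for all triples.

\emph{Step 4: constant weights.} The functions $c_{ij}(x)$ are of class $C^1$, since $W_{ij}(x)\ne0$. For coordinates $a,a'$ of firm $i$ and $b$ of firm $j$, differentiate $\partial_a\partial_bu_j=c_{ij}\,\partial_a\partial_bu_i$ in $a'$ and exchange $a$ and $a'$. This gives
$$(\partial_{a'}c_{ij})\,\partial_a\partial_bu_i=(\partial_ac_{ij})\,\partial_{a'}\partial_bu_i .$$
If $\nabla_{x_i}c_{ij}\ne0$, all columns of $W_{ij}$ are parallel to it, which contradicts the rank assumption. (This is the classical argument that conformal factors of symplectic forms are constant in dimension at least four.) So $c_{ij}$ does not depend on $x_i$, and by symmetry not on $x_j$. As $c_{ij}=1/(c_{jk}c_{ki})$, it does not depend on any other $x_k$ either.

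Put $\omega_1=1$ and $\omega_j=1/c_{1j}$. Then $\omega_iW_{ij}=\omega_jW_{ji}^\top$ on $X$. The form $\sum_i\omega_i\nabla_{x_i}u_i\cdot dx_i$ is closed on a convex set, so it is exact. We have proved the following.

\begin{theorem}\label{thm:multi}
Let the revenues be of class $C^3$ on $X$, with $\operatorname{rank}W_{ij}(x)\ge2$ for all $i\ne j$ and $x\in X$. The paradox is impossible for all costs, all regular equilibria, and all mixtures of gradient, naive and rational firms if and only if the game has a weighted potential. If it has none, then at some point of $X$ the paradox occurs with quadratic costs whose Hessians exceed any prescribed multiple of the identity.
\end{theorem}

\section{Comparison on Stability Regions}

We return to single-product firms. The construction behind Theorem \ref{thm:main} uses a gradient firm, and it may give one firm a nonconvex cost. We now determine what happens when either device is forbidden. In Sections \ref{sec:obs}--\ref{sec:steep}, we assume that $n\ge3$ and $w_{ij}\ne0$ for all $i\ne j$.

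\subsection{Reduction to four firms}\label{sec:obs}

\begin{lemma}\label{lem:obs}
Let $\sigma=\pm1$. If $W$ is not symmetrizable and $-\sigma W$ is not supermodular, then $W$ contains one of the following:
\begin{enumerate}
\item[(a)] a pair with $w_{ij}w_{ji}<0$;
\item[(b)] a skew triangle with all $w_{ij}w_{ji}>0$, whose products $P,Q$ have sign $\sigma$;
\item[(c)] four firms such that, after relabeling and rescaling, $w_{ij}=\sigma$ for distinct $i,j\le3$, and
$$\xi=(w_{i4})_{i\le3}=(\xi_1,\xi_2,\xi_3),\qquad \eta=(w_{4i})_{i\le3}=(\xi_1,\xi_2,\kappa\xi_3),$$
where $\xi_1\xi_2>0>\xi_1\xi_3$ and $0<\kappa\ne1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (a) and (b) do not occur. Every triangle then has a sign, the common sign of $P$ and $Q$, and no triangle of sign $\sigma$ is skew. We first find four firms that contain both a triangle of sign $\sigma$ and a skew triangle.

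Fix a firm $o$ and rescale so that $w_{oj}=w_{jo}=-\sigma$ for all $j\neq o$. The triangle $oij$ has sign $\sigma$ exactly when $w_{ij}$ has, and it is skew exactly when $w_{ij}\ne w_{ji}$. By hypothesis, there are a triangle $oab$ of sign $\sigma$ and a skew triangle $ocd$.

Suppose that no four firms contain both kinds. Then $a,b,c,d$ are distinct. The sets $\{o,a,b,c\}$ and $\{o,a,b,d\}$ give $w_{ac}=w_{ca}$ and $w_{ad}=w_{da}$, so $acd$ is skew. The sets $\{o,c,d,a\}$ and $\{o,c,d,b\}$ show that $w_{ac}$ and $w_{bc}$ have sign $-\sigma$, so $abc$ has sign $\sigma$. Thus $\{a,b,c,d\}$ contains both kinds, a contradiction.

Label four such firms so that $123$ has sign $\sigma$. This triangle is not skew, so a rescaling makes it symmetric, and a diagonal congruence then makes its entries equal to $\sigma$. Two of the $\xi_i$ have the same sign, say $\xi_1$ and $\xi_2$. Then $124$ has sign $\sigma$ and is not skew, so a rescaling of row $4$ gives $\eta_1=\xi_1$ and $\eta_2=\xi_2$. Since a skew triangle is present, $\kappa=\eta_3/\xi_3\ne1$. Hence $134$ is skew and has sign $-\sigma$, which means $\xi_1\xi_3<0$.
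\end{proof}

\subsection{Markets without gradient firms}

Let $W$ be supermodular, and rescale it to be nonnegative. A regular $A$ is then a nonsingular M-matrix, so $D^{-1}W$ has spectral radius below $1$ \cite{BP}. If $\tau_i\in\{0\}\cup[1,\infty)$ and $|\lambda|\ge1$, then $|e_i(\lambda)|\ge d_i$. For such inertias, $E(\lambda)^{-1}W$ is dominated entrywise by $D^{-1}W$, so $CP(\lambda)\ne0$. All these configurations are stable.

Now let $W$ be neither symmetrizable nor supermodular, and apply Lemma \ref{lem:obs} with $\sigma=-1$. In each case we construct a paradox with all $\tau_i\in\{0,1\}$. For three firms, put
$$\rho_{ij}=\frac{w_{ij}w_{ji}}{d_id_j},\qquad \gamma=-\frac{P+Q}{d_1d_2d_3}-\rho_{23}.$$
The principal minors of $D^{-1}A$ of orders two and three are $1-\rho_{ij}$ and $1-\rho_{12}-\rho_{13}+\gamma$. For $\tau=(0,1,1)$ and $\tau=(0,0,1)$, the polynomial $CP/(d_1d_2d_3)$ equals, respectively,
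\begin{equation}\label{eq:three}
\lambda^2-(\rho_{12}+\rho_{13})\lambda+\gamma\qquad\text{and}\qquad(1-\rho_{12})\lambda+\gamma-\rho_{13}.
\end{equation}
By the Jury criterion, making firm $2$ rational gives a paradox whenever
\begin{equation}\label{eq:suff}
\rho_{ij}<1\ \text{ for all pairs},\qquad|\rho_{12}+\rho_{13}|<1+\gamma,\qquad 1-\rho_{12}+\rho_{13}<\gamma<1 .
\end{equation}

\emph{Case (a).} Let $w_{23}w_{32}<0$, and let $1$ be any other firm. Choose $d_2,d_3$ with $\rho_{23}=-1$ and $w_{12}w_{21}/d_2\ne w_{13}w_{31}/d_3$. Exchanging the names $2$ and $3$ if necessary, we have $\rho_{12}>\rho_{13}$. For large $d_1$, both are near $0$ and $\gamma$ is near $1$. Multiplying $d_2$ and $d_3$ by $r>0$ divides $\rho_{12},\rho_{13}$ by $r$ and $\gamma$ by $r^2$. Choose $r$ so that the new $\gamma$ is just below $1$. Then \eqref{eq:suff} holds.

\emph{Case (b).} The three $\rho_{ij}$ can take arbitrary positive values, and
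$$\gamma=\nu\sqrt{\rho_{12}\rho_{13}\rho_{23}}-\rho_{23},\qquad \nu=|P+Q|/\sqrt{PQ}>2 .$$
Take $\rho_{13}=\rho_{23}=1/\nu$ and let $\rho_{12}\uparrow1$. Then $\gamma\to1-1/\nu$, and \eqref{eq:suff} eventually holds because $\nu>2$.

\emph{Case (c).} Choose a positive vector $v\in\mathbb R^3$ such that $-(\xi_1v_1+\xi_2v_2)/(\xi_3v_3)$ lies strictly between $1$ and $\kappa$. Then $(\xi\cdot v)(\eta\cdot v)<0$. Let the firms of $U=\{1,2,3\}$ be naive, with $d_i=(v_1+v_2+v_3-v_i)/v_i$. We have $(D_U+W_U)v=0$ and $d_id_j>1$ for $i\ne j$. Moreover,
$$\det A_U=\det(D_U+W_U)+4=4,$$
so $U$ is regular. The negative of its Jacobian matrix $D_U^{-1}W_U$ is a primitive nonnegative matrix fixing $v$. By the Perron--Frobenius theorem, $-1$ is a simple eigenvalue of the Jacobian and the others lie inside the unit disk.

Add firm $4$ with $d_4$ large. Then $CP=e_4\det(\lambda D_U-W_U-\xi\eta^\top/e_4)$. As in Lemma \ref{lem:add}, the configuration is regular and all roots but one stay inside the disk. Since $v$ is both a left and a right null vector of $D_U+W_U$, the remaining root is
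$$-1+\frac{(\xi\cdot v)(\eta\cdot v)}{e_4(-1)\,v^\top D_Uv}+O(d_4^{-2}).$$
It lies inside the disk if firm $4$ is naive, and outside if firm $4$ is rational.

Lemma \ref{lem:add} extends each of these paradoxes to the whole market, which proves the next theorem.

\begin{theorem}\label{thm:naive}
Let $n\ge3$ and $w_{ij}\ne0$ for all $i\ne j$. In markets of naive and rational firms only, the paradox is impossible for all costs if and only if $W$ is symmetrizable or supermodular.
\end{theorem}

\subsection{Strong diseconomies of scale}\label{sec:steep}

We again admit all inertias, but only curvatures $d_i\ge M$ for a large $M$.

Let $W$ be submodular, and rescale it so that $A$ has positive entries. Each matrix $\widetilde A=(\tilde a_{ij})$ differs from $A_K$ by $O(1/M)$. For large $M$, it is therefore positive and strictly diagonally dominant by rows. We claim that a configuration is stable if and only if
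\begin{equation}\label{eq:cert}
\widetilde Av<2Tv\quad\text{for some vector }v>0 .
\end{equation}
Stability implies \eqref{eq:cert}, with $v$ the Perron vector of $T^{-1}\widetilde A$. For the converse, put $a_i=\tilde a_{ii}$ and $b_i=2\tau_id_i-a_i>0$. Let $|\lambda|\ge1$ and $\phi=|1+\lambda|^2/(2+2|\lambda|^2)\in[0,1]$. The $i$-th diagonal entry of $\widetilde A+(\lambda-1)T$ has squared modulus
$$\tfrac14\Bigl(a_i^2|\lambda+1|^2+b_i^2|\lambda-1|^2+2a_ib_i(|\lambda|^2-1)\Bigr)\ \ge\ \phi a_i^2+(1-\phi)b_i^2\ \ge\ \bigl(a_i^{\phi}b_i^{1-\phi}\bigr)^2 .$$
H\"older's inequality, used as in the log-convexity theory of the Perron root \cite{Ki}, gives
$$\sum_{j\ne i}\tilde a_{ij}v_j^{1-\phi}\le\Bigl(\sum_{j\ne i}\tilde a_{ij}\Bigr)^{\phi}\Bigl(\sum_{j\ne i}\tilde a_{ij}v_j\Bigr)^{1-\phi}<a_i^{\phi}b_i^{1-\phi}v_i^{1-\phi}.$$
So $\widetilde A+(\lambda-1)T$ is strictly diagonally dominant after a scaling of its columns, and is nonsingular. This proves the claim.

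Making $k$ rational deletes its row and column and replaces $\tilde a_{ij}$ by the smaller number $\tilde a_{ij}-\tilde a_{ik}\tilde a_{kj}/\tilde a_{kk}$. This preserves \eqref{eq:cert}, so there is no paradox.

Now let $W$ be neither symmetrizable nor submodular. Assume that it is in \emph{general position}, meaning that $w_{ik}w_{jl}\ne w_{il}w_{jk}$ for all distinct $i,j,k,l$. Apply Lemma \ref{lem:obs} with $\sigma=1$. In each case we verify the hypothesis of Lemma \ref{lem:probe} with arbitrarily large curvatures on $U$.

In case (a), take $U=\emptyset$. In case (b), take $U=\{3\}$ and $\theta=1/e_3(-1)$. The quadratic
$$h_{12}h_{21}=(w_{12}+\theta w_{13}w_{32})(w_{21}+\theta w_{23}w_{31})$$
has positive coefficients and discriminant $(P-Q)^2>0$, so it is negative at some $\theta<0$. For any $d_3$, the equation $d_3(1-2\tau_3)=1/\theta$ has a solution $\tau_3>1/2$, and then $U$ is stable.

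In case (c), general position gives $\xi_1\ne\xi_2$. Take $U=\{2,3\}$ with any $d_2,d_3>1$. Choose the inertias so that $e_i(-1)=-b_i$, where $b_2=1-\varepsilon r$ and $b_3=1+\varepsilon(1+r)$. For fixed real $r$ and small $\varepsilon>0$, both $A_U$ and
$$2T_U-A_U=\begin{pmatrix}b_2&1\\1&b_3\end{pmatrix}$$
are positive definite, so $U$ is regular and stable. As $\varepsilon\downarrow0$,
$$(E_U(-1)-W_U)^{-1}\binom11=\frac{-1}{b_2b_3-1}\binom{b_3-1}{b_2-1}\to\binom{-1-r}{r}.$$
Consequently,
$$h_{14}\to\xi_1-\xi_2+r(\xi_3-\xi_2),\qquad h_{41}\to\xi_1-\xi_2+r(\kappa\xi_3-\xi_2).$$
These affine functions of $r$ have the same nonzero constant term and different slopes, so they have opposite signs for some $r$. Lemmas \ref{lem:probe} and \ref{lem:add} complete the proof of the following result.

\begin{theorem}\label{thm:steep}
Let $n\ge3$, let $w_{ij}\ne0$ for all $i\ne j$, and let $W$ be in general position. There is an $M$ such that no configuration with all $d_i\ge M$ is a paradox if and only if $W$ is symmetrizable or submodular.
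\end{theorem}

\subsection{Given costs and a homogeneous good}

Finally, we fix regular costs and vary only the rules. In a duopoly, $CP$ is proportional to
$$(1+\tau_1(\lambda-1))(1+\tau_2(\lambda-1))-\rho,\qquad\rho=\rho_{12}<1 .$$
Let $\tau_1>0$. For $\tau_2>1/2$, the Jury criterion shows that stability is equivalent to
\begin{equation}\label{eq:duo}
2\tau_1>1+\frac{\rho}{2\tau_2-1}\qquad\text{and}\qquad\tau_1+\tau_2>1-\rho .
\end{equation}
For $\tau_2=0$, the only root is $1-(1-\rho)/\tau_1$, and stability is equivalent to the first inequality alone. If $\rho<0$, then $\tau_1=1/2$ and any $\tau_2>1/2-\rho$ give a paradox.

The same calculation applies to two firms $i,j$ in a larger market whose other firms are rational, with $\widetilde A$ in place of $A$ and rescaled inertias. Since $\widetilde A^{-1}=(A^{-1})_{\{i,j\}}$, a paradox exists whenever $(A^{-1})_{ij}(A^{-1})_{ji}<0$.

Let $u_i=x_ip(S)$, where $S=\sum_jx_j$, and suppose that $a_i=C_i''-p'>0$ at $x^*$. With $b_i=-(p'+x_i^*p'')$, we have $A=\diag(a_i)+b\mathbf 1^\top$. Regularity gives $\Delta=1+\sum_ib_i/a_i>0$, and $(A^{-1})_{ij}=-b_i/(a_ia_j\Delta)$ for $i\ne j$. So there is a paradox if some $b_ib_j<0$. Otherwise, the firms with $b_i\ne0$ form a component with weights $1/|b_i|$, and the other components are single firms. Theorem \ref{thm:main} then excludes a paradox. For $p=1/S$, we have $b_i=(1-2x_i^*/S)/S^2$.

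\begin{proposition}\label{prop:cournot}
Fix a regular equilibrium of a homogeneous-good Cournot market with $C_i''>p'$ for all $i$. A paradox occurs for some inertias if and only if one best reply slopes strictly upward and another strictly downward. For $p=1/S$, this means that some firm supplies more than half of the market.
\end{proposition}

We can now explain the ranking in \cite{LJ}, where $p=1/S$ and $C_i=c_ix_i^2$. At the equilibrium, $S=(4c_1c_2)^{-1/4}$ and firm $1$ has the share $s=\sqrt{c_2}/(\sqrt{c_1}+\sqrt{c_2})$. Direct differentiation gives
$$\rho=-\frac{(2s-1)^2}{4-(2s-1)^2}\in\Bigl(-\frac13,0\Bigr],\qquad\frac1{\tau_1}=\frac{\delta(1-s)(1+2s)}{S}.$$
The rival has $\tau_2=0$ in GR, $\tau_2=1$ in GB, and $\tau_2=(2-s)/(s(3-2s))>1$ in GL. For $\tau_2\ge1$, the first inequality in \eqref{eq:duo} gives $\tau_1>1/3$ and so implies the second. All three models are therefore stable exactly when
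\begin{equation}\label{eq:lj}
\delta<\frac{2S}{(1-s)(1+2s)}\Bigl(1+\frac{\rho}{2\tau_2-1}\Bigr)^{-1}.
\end{equation}
For $c_1\ne c_2$, the ranking GR $<$ GL $<$ GB follows from $\rho<0$. This sign has a simple cause: the two revenues add up to a constant, so $w_{12}=-w_{21}$.

\section{Numerical Examples}

For $c_1=0.5$ and $c_2=1$, formula \eqref{eq:lj} gives the thresholds $1.856$, $1.878$ and $1.884$ for GR, GL and GB. They agree with the positive roots of the stability polynomials in \cite{LJ}.

With differentiated products, the paradox needs neither nonlinear demand nor an upward-sloping best reply. Consider three firms with constant marginal costs and prices $p_i=\alpha_i-x_i-\sum_{j\ne i}\beta_{ij}x_j$, where the intercepts are chosen so that $x^*=(1,1,1)$. Then $d_i=2$ and $w_{ij}=-\beta_{ij}$.

First let $\beta_{12}=0.1$, $\beta_{21}=0.6$, and let the other four coefficients be $0.8$. Firm $1$ is a gradient firm with $\delta_1=1.2$, and firm $3$ is rational. If firm $2$ is naive, then
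$$J=\begin{pmatrix}-1.016&0.264\\-0.14&0.16\end{pmatrix},$$
with eigenvalues near $-0.984$ and $0.128$. If firm $2$ becomes rational, the only eigenvalue is $-1.06$.

The second example has no gradient firm. Let $\beta_{12}=\beta_{21}=1.8$, $\beta_{23}=\beta_{31}=1.2$ and $\beta_{32}=\beta_{13}=0.1$. If firm $1$ is rational and the others are naive, \eqref{eq:three} gives a spectral radius near $0.544$. If firm $2$ also becomes rational, it rises to about $1.401$.

\section{Concluding Remarks}

The belief that rational firms stabilize a market is correct for all costs and speeds precisely when the market has a potential structure. For single-product firms this structure is local and is required on each component. For multiproduct firms with cross derivatives of rank at least two, it is a weighted potential of the whole game. The duopoly of Li and Jiang with unequal costs is an instance of the smallest obstruction, a pair of cross effects with opposite signs.

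Our results concern linear stability. They do not describe basins of attraction or the attractors that appear after stability is lost. Theorems \ref{thm:naive} and \ref{thm:steep} assume that all firms interact, and the corresponding classifications on sparse networks remain open.

\end{document}
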